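\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}

\title{Two-stage Identification of Structured Additive MIMO Systems\\ with Colliding Poles and Independent Mode Shapes}
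\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured additive multi-input multi-output (MIMO) models, such as modal models of flexible structures, can be identified by fitting an unconstrained additive model and projecting it onto the structure. The known optimality theorem for this procedure concerns a fixed generic system whose subsystems share no poles, and it presupposes that an iteration converges. This paper replaces the intermediate model by finitely many Markov parameters, estimated without iterations or genericity conditions. For underdamped modal systems in which colliding modes have linearly independent shapes, the transfer function and poles are then estimated from $N$ persistently excited samples at rate $N^{-1/2}$ for any pole gap $\delta\ge0$, in open or closed loop and under colored noise. Under white Gaussian noise, a closed-form version attains the Cram\'er--Rao bound in open loop, and the instrumental variable bound in closed loop, whenever $N\delta^2\to\infty$. Without this condition no estimator recovers the modal residues uniformly. In contrast, for a family of open-loop systems with $K$ colliding modes, the earlier procedure localized around the true system is efficient exactly when $N\delta^{4K-2}\to\infty$, within the range $N\delta^{2K}\to\infty$ in which we analyze it.
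\end{abstract}

\section{Introduction}

A continuous-time model is often wanted for its parameters as much as for its predictions. In structural dynamics these are the natural frequencies, damping ratios and mode shapes, and the model is a sum of second-order terms with rank-one numerators \cite{gawronski}. Structures with an exact or approximate symmetry have repeated or nearly repeated frequencies. A statistical guarantee for such models should therefore remain valid when poles approach each other.

Several methods reach optimal asymptotic accuracy without a direct search over the likelihood. Refined instrumental variables \cite{young} do so by iterated prefiltering, and optimal instruments are also known in closed loop \cite{gilson}. Model reduction methods start from a high-order estimate \cite{wahlberg}. They include weighted null-space fitting \cite{galrinho,he} and the sequentially decoupling estimator of \cite{mu}. Constraints can be added by the indirect prediction error method \cite{ipem}, which projects an efficient estimate from a larger model class. These efficiency results are stated for a fixed system.

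The work closest to ours is that of Gonz\'alez, van der Hulst, Classens and Oomen \cite{source}. They estimate an unconstrained additive model by the iterations of \cite{hulst} and project its parameter vector onto the structure. Their Theorem~3 states that, under white Gaussian noise, the result attains the Cram\'er--Rao bound in open loop and the instrumental variable bound in closed loop. That theorem rests on generic consistency, assumes that the iterates are stable and converge, and requires subsystems without common poles. The last condition cannot simply be dropped. When two poles merge, the unconstrained model loses identifiability, even if the system itself remains minimal.

Close poles have been studied from other angles. Au et al.\ \cite{au} derive uncertainty formulas for close modes in output-only modal analysis. The super-resolution literature gives error rates for clustered exponentials with scalar amplitudes \cite{batenkov} and with several snapshots \cite{li}; see also \cite{fuksa} for matrix exponential time series. To our knowledge, no earlier result gives an estimator of structured additive models that attains the covariance bound uniformly as poles merge, or determines where the procedure of \cite{source} stops doing so. Our contributions are the following.

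\begin{enumerate}[label=C\arabic*]
\item We construct a non-iterative first stage whose error distribution stays regular through pole collisions of a minimal modal system. For a fixed identifiable structured system with coprime subsystems, projecting this estimate yields the covariance of \cite[Theorem~3]{source}, with no genericity condition and no assumption on iterates (Theorems~\ref{th:first} and~\ref{th:general}).
\item For underdamped modal systems with independent mode shapes in each cluster, we prove root-$N$ consistency of the transfer function and poles for every gap $\delta$. Under white Gaussian noise, a closed-form estimator attains the covariance bound whenever $N\delta^2\to\infty$, whatever the cluster sizes. This condition is necessary even for uniformly consistent estimation of the residues (Theorem~\ref{th:modal}, the main result).
\item For one cluster of $K$ modes with stiffness-proportional damping, in open loop and with $N\delta^{2K}\to\infty$, we show that the localized procedure of \cite{source} has an additional pole error of order $N^{-1}\delta^{1-2K}$ (Theorem~\ref{th:old}). For two modes it thus needs $N\gg\delta^{-6}$ to be efficient, and for three modes $N\gg\delta^{-10}$, whereas $N\gg\delta^{-2}$ suffices here.
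\end{enumerate}

Section~\ref{sec:setup} states the problem. Section~\ref{sec:method} describes the first stage and Section~\ref{sec:stat} analyzes it. Section~\ref{sec:struct} treats the structured estimate, Section~\ref{sec:comp} contains the comparison with \cite{source}, and Section~\ref{sec:concl} concludes. Technical lemmas are proved in the Appendix.

\textit{Notation}: The symbols $p$ and $q$ denote differentiation and the forward shift. Discrete-time filters are set in sans serif. We write $\eps=N^{-1/2}$, $\ip{x}{w}=N^{-1}\sum_{k=1}^Nx(k)w(k)^\top$, $\|x\|_Q^2=x^\top Qx$ and $[X,Y]=XY-YX$. The norm of a polynomial is the Euclidean norm of its coefficients, and $\dagger$ denotes the pseudoinverse. Positive constants $c,C$ may change from line to line. They may depend on the limiting system and on the experiment, but not on $N$ or on the pole gap. The same holds for the constants in $O(\cdot)$ and $\asymp$.

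\section{System and model setup}\label{sec:setup}

We consider systems with $n_u$ inputs and $n_y$ outputs of the form
\begin{equation}\label{eq:add}
G(p)=\sum_{i=1}^K\frac{B_i(p)}{A_i(p)},\qquad A_i(p)=1+a_{i,1}p+\dots+a_{i,n_i}p^{n_i},
\end{equation}
where $a_{i,n_i}\neq0$ and $B_i$ is a real matrix polynomial of degree at most $n_i$. The orders are known, $n=\sum_in_i$, and $\beta$ collects all coefficients. A structured class is given by a continuously differentiable map $\beta=f(\rho)$. We put $\nu=1$ if the class is strictly proper and $\nu=0$ otherwise.

The input is held constant over sampling intervals of length $h$. The zero-order hold (ZOH) equivalent of $G$ is
\[
\sG=\frac{\sB}{\sA},\qquad \sA=\prod_\lambda(1-e^{\lambda h}q^{-1}),\qquad \sB=\sum_{j=\nu}^n\sB_jq^{-j},
\]
where $\lambda$ runs over the $n$ roots of $\prod_iA_i$, counted with multiplicity. The data are
\[
y(k)=\sG u(k)+v(k),\qquad k=1,\dots,N,
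\]
and all signals vanish for $k\le0$. In open loop $u=r$, and we set $\sS=I$. In closed loop $u=\sS(r-v)$, where $\sS=\mathsf C(I+\sG\mathsf C)^{-1}$ and $\mathsf C$ is a known causal rational controller. The excitation $r$ is known.

The \emph{modal class} consists of the models
\begin{equation}\label{eq:modal}
G(p)=\sum_{i=1}^K\frac{\phi_i\psi_i^\top}{1+a_{i,1}p+a_{i,2}p^2}
\end{equation}
with real mode shapes $\phi_i,\psi_i$ and poles $\lambda_i,\bar\lambda_i$ satisfying $\operatorname{Re}\lambda_i<0<\operatorname{Im}\lambda_i<\pi/h$. Here $\rho$ collects the $\phi_i$, $\psi_i$ and $a_i=(a_{i,1},a_{i,2})$. The natural frequency and damping ratio of mode $i$ are smooth functions of $a_i$, and $B_i=\phi_i\psi_i^\top$ is its \emph{residue}. We identify $a_i$ with the complex number $a_{i,1}+\mathrm ia_{i,2}$ and define the \emph{gaps}
\[
\delta_i=\min\{1,\min_{j\ne i}|a_i-a_j|\},\qquad\delta=\min_i\delta_i .
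\]

Accuracy is measured against the same benchmark as in \cite{source}. Let $\Psi(k)^\top$ be the Jacobian of $\sG(\rho)z(k)$ with respect to $\rho$, where the noise-free input $z=\sS r$ is held fixed, and let $\Sigma_0$ be the noise covariance. Define
\begin{equation}\label{eq:info}
\cI(\rho)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\Psi(k)\Sigma_0^{-1}\Psi(k)^\top .
\end{equation}
Under white Gaussian noise this is the Fisher information per sample in open loop. In closed loop its inverse is the lowest asymptotic covariance of instrumental variable estimators \cite{gilson,source}. In the notation of \cite{source}, $\cI=J_f^\top P^{-1}J_f$.

To obtain guarantees that are uniform in the gap, we let the record of length $N$ be generated by a parameter $\rho_N$, with $\rho_N\to\rho_\infty$. Subscripts $N$ and $\infty$ on system quantities refer to these parameters. A fixed system is the special case $\rho_N\equiv\rho_\infty$. The goal is to attain the bound given by $\cI(\rho_N)$ under the weakest possible condition on the gap $\delta_N$.

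\section{Instrumental variable method for Markov parameters}\label{sec:method}

The \emph{Markov vector} $g[\sG]$ stacks the entries of the impulse response coefficients of $\sG$ at lags $\nu,\dots,2n$. We write $g[G]$ for the Markov vector of the ZOH equivalent of $G$, and also use $g(\rho)$, $g(\beta)$ and $g_N=g(\rho_N)$. For a stable polynomial $\sP$ in $q^{-1}$ with constant term one, let
\[
\cL(\sP)=\Big\{\sE/\sP:\ \sE=\textstyle\sum_{j=\nu}^{2n}\sE_jq^{-j},\ \sE_j\in\mathbb R^{n_y\times n_u}\Big\}.
\]
The map from $\sE$ to $g[\sE/\sP]$ is triangular with unit diagonal, so the Markov vector is a linear coordinate system on $\cL(\sP)$. For a signal $w$, define the regressor $\Phi_\sP[w]$ by
\[
\sF w(k)=\Phi_\sP[w](k)^\top g[\sF]\qquad\text{for all }\sF\in\cL(\sP).
\]
The space $\cL(\sA^2)$ contains $\sB/\sA$ and all its first derivatives with respect to parameters. Its dimension does not drop when poles coincide. We therefore use it as the intermediate model, after estimating $\sA$.

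The first step is the linear least-squares problem
\begin{equation}\label{eq:pilot}
(\tilde\sA,\tilde\sB)=\arg\min_{\sA,\sB}\sum_{0\le j\le\log N}2^{-j}\big\|\ip{\sA y-\sB u}{q^{-j}r}\big\|_F^2+\frac1N\|(\sA,\sB)\|^2 ,
\end{equation}
over scalar $\sA$ of degree at most $n$ with constant term one and $\sB=\sum_{j=\nu}^n\sB_jq^{-j}$. This is an extended instrumental variable estimate \cite{ivbook}. The use of a growing, summably weighted family of moments is in the spirit of \cite{carrasco}.

If the subsystems are coprime, we take $(\hat\sA,\hat\sB)=(\tilde\sA,\tilde\sB)$. For the modal class we add a Ho--Kalman step \cite{ho}. Given a Markov vector $x$ with blocks $x_1,\dots,x_{2n}$, form $\cH_0=[x_{i+j-1}]_{i,j\le n}$ and $\cH_1=[x_{i+j}]_{i,j\le n}$. Let $U,V$ hold the $n$ leading left and right singular vectors of $\cH_0$, and let $\cH_c,\cH_r$ be its first block column and row. The \emph{Ho--Kalman triple} of $x$ is
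\begin{equation}\label{eq:ho}
\hat F=(U^\top\cH_0V)^{-1}U^\top\cH_1V,\qquad\hat F_u=(U^\top\cH_0V)^{-1}U^\top\cH_c,\qquad\hat F_y=\cH_rV .
\end{equation}
We apply this to $x=g[\tilde\sB/\tilde\sA]$, and set $\hat\sA=\det(I-q^{-1}\hat F)$ and $\hat\sB=\hat\sA\hat F_y(qI-\hat F)^{-1}\hat F_u$.

Finally, let $\hat\Sigma$ be the sample covariance of $y-(\hat\sB/\hat\sA)u$, and let $\hat\sS$ be the filter $\sS$ computed from $\hat\sB/\hat\sA$. With $\Phi=\Phi_{\hat\sA^2}[u]$ and $\hat\Phi=\Phi_{\hat\sA^2}[\hat\sS r]$, the first stage returns
\begin{equation}\label{eq:first}
\hat g=\Big[\sum_{k=1}^N\hat\Phi\hat\Sigma^{-1}\Phi^\top\Big]^{-1}\sum_{k=1}^N\hat\Phi\hat\Sigma^{-1}y,\qquad
Q_N=\Big[\frac1N\sum_{k=1}^N\hat\Phi\hat\Sigma^{-1}\hat\Phi^\top\Big]^{-1}.
\end{equation}
No initial model is needed. Here and below, an estimator is given an arbitrary value if one of its steps is undefined. The proofs show that this has vanishing probability.

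\section{Statistical analysis}\label{sec:stat}

This section shows that $\hat g$ has a nondegenerate limit distribution, whether or not the poles collide. We use the following assumptions.

\begin{assumption}[Excitation]\label{as:1}
The signal $r$ is deterministic, and $\ip{r}{q^{-j}r}$ converges for every $j\ge0$. The signal $z_\infty=\sS_\infty r$ is persistently exciting of order $2n+1-\nu$. That is, $\sE z_\infty$ has positive mean power for every nonzero $\sE=\sum_{j=\nu}^{2n}\sE_jq^{-j}$.
\end{assumption}

\begin{assumption}[Noise]\label{as:2}
The noise $v(k)$, $k\ge1$, is zero-mean and stationary with a bounded spectral density, and $\ip vv\to\Sigma_0\succ0$ in probability.
\end{assumption}

\begin{assumption}[Stability and sampling]\label{as:3}
For every model in the class, the roots of the $A_i$ satisfy $\operatorname{Re}\lambda<0$ and $|\operatorname{Im}\lambda|<\pi/h$. The filter $\sS_\infty$ is causal and stable.
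\end{assumption}

\begin{assumption}[Limiting system]\label{as:4}
The parameter $\rho_\infty$ belongs to the class, and one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Coprime case.} At $\rho_\infty$ the $A_i$ are pairwise coprime, and $B_i(\lambda)\ne0$ at each root $\lambda$ of $A_i$.
\item \emph{Modal case.} The class is the modal class. Group the modes into \emph{clusters} according to the value of $a_{i,\infty}$. In each cluster the $\phi_{i,\infty}$ are linearly independent, and so are the $\psi_{i,\infty}$.
\end{enumerate}
\end{assumption}

An ergodic random excitation independent of $v$ is covered by conditioning on it. Case (a) is the setting of \cite{source}. Case (b) permits any number of clusters, of sizes up to $\min(n_u,n_y)$, and the estimator does not need to know them.

The sampled modal system has the \emph{modal triple} $(F,F_u,F_y)$. Here $F$ is diagonal with entries $e^{\lambda_ih}$ and their conjugates, the corresponding columns of $F_y$ are $\phi_i$, and the corresponding rows of $F_u$ are nonzero multiples of $\psi_i^\top$. By the Hautus test, case (b) says exactly that this triple is minimal at $\rho_\infty$.

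Three consequences of the assumptions will be used repeatedly. First, $\lambda\mapsto e^{\lambda h}$ is injective and different from one on the strip in Assumption~\ref{as:3}. Sampling the step response therefore shows that a proper rational function with poles in this strip is determined by its ZOH equivalent, and that pole orders are preserved.

Second, fix $\gamma\in(2^{-1/2},1)$ larger than the moduli of the poles of $1/\sA_\infty$ and $\sS_\infty$. For a causal filter $\sF=\sum_j\sF_jq^{-j}$ let $\|\sF\|_\gamma=\sum_j\gamma^{-j}\|\sF_j\|$. This norm is submultiplicative and dominates the $H_\infty$ norm. By Neumann series, $1/\sA$, $\sG$ and $\sS$ are Lipschitz functions of $(\sA,\sB)$ in this norm near $(\sA_\infty,\sB_\infty)$. For $\sS$ in closed loop, use $\sS=\sS_\infty(I+(\sG-\sG_\infty)\sS_\infty)^{-1}$.

Third, define
\[
\Omega(\rho)^{-1}=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\Phi_{\sA^2}[\sS r]\,\Sigma_0^{-1}\,\Phi_{\sA^2}[\sS r]^\top,\qquad\Omega=\Omega(\rho_\infty).
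\]
The limit is continuous at $\rho_\infty$, and positive definite there by Assumption~\ref{as:1}. Since the derivatives of $\sB/\sA$ lie in $\cL(\sA^2)$,
\begin{equation}\label{eq:IJ}
\cI(\rho)=J(\rho)^\top\Omega(\rho)^{-1}J(\rho),\qquad J(\rho)=\partial g(\rho)/\partial\rho^\top .
\end{equation}
Thus any ill-conditioning of $\cI$ near $\rho_\infty$ comes from the known matrix function $J$.

\begin{theorem}[First stage]\label{th:first}
Under Assumptions~\ref{as:1} to~\ref{as:4}, the following hold in open and closed loop.
\begin{enumerate}
\item $(\hat\sA,\hat\sB)-(\sA_N,\sB_N)=O_p(\eps)$.
\item $Q_N\to\Omega$ in probability, and with $\Phi_\infty=\Phi_{\sA_\infty^2}[z_\infty]$,
\begin{equation}\label{eq:xi}
\sqrt N(\hat g-g_N)=\xi_N+o_p(1),\qquad\xi_N=\frac{\Omega}{\sqrt N}\sum_{k=1}^N\Phi_\infty(k)\Sigma_0^{-1}v(k)=O_p(1).
\end{equation}
If $v$ is white and Gaussian, then $\xi_N\to\mathcal N(0,\Omega)$ in distribution.
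\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Statement 1]
At $(\sA_N,\sB_N)$ the residual in \eqref{eq:pilot} is $\sA_Nv$, so the cost is $O_p(1/N)$ by Lemma~\ref{le:cov}. Hence $(\tilde\sA,\tilde\sB)=O_p(1)$, and the sum in \eqref{eq:pilot} is $O_p(1/N)$ at the minimizer. Put $\tilde\sE=\tilde\sA\sB_N-\sA_N\tilde\sB$. Then
\[
\tilde\sA y-\tilde\sB u=(\tilde\sE/\sA_N)\sS_Nr+\sF v,\qquad\|\sF\|_\gamma=O_p(1).
\]
Since $\sum_j2^{-j}\gamma^{-2j}<\infty$, Lemma~\ref{le:cov} gives $V_N(\tilde\sE)=O_p(1/N)$ for the deterministic quadratic form
\[
V_N(\sE)=\sum_{0\le j\le\log N}2^{-j}\big\|\ip{(\sE/\sA_N)\sS_Nr}{q^{-j}r}\big\|_F^2 .
\]
By dominated convergence $V_N$ tends to a form $V_\infty$, which we claim is positive definite. If $V_\infty(\sE)=0$, then $w=(\sE/\sA_\infty)z_\infty$ is asymptotically uncorrelated with $q^{-j}r$ for all $j\ge0$. But $w$ is an absolutely summable combination of these signals, so it has zero mean power. The same is then true of $\sE z_\infty=\sA_\infty w$, and Assumption~\ref{as:1} gives $\sE=0$. It follows that $\tilde\sE=O_p(\eps)$.

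In the coprime case, $\sB_\infty$ vanishes at no root of $\sA_\infty$, because sampling preserves pole orders. Suppose $\Delta\sA\,\sB_\infty=\sA_\infty\Delta\sB$, where $\Delta\sA$ has degree at most $n$ and no constant term. Then $\sA_\infty$ divides $\Delta\sA$, which forces $\Delta\sA=0$ and $\Delta\sB=0$. By continuity, for large $N$ and all $(\sA,\sB)$ admitted in \eqref{eq:pilot},
\begin{equation}\label{eq:syl}
\|(\sA,\sB)-(\sA_N,\sB_N)\|\le C\|\sA\sB_N-\sA_N\sB\| .
\end{equation}
This proves the statement in the coprime case. In the modal case, the identity of formal power series $\sG_N-\tilde\sB/\tilde\sA=\tilde\sE/(\tilde\sA\sA_N)$ gives $g[\tilde\sB/\tilde\sA]-g_N=O_p(\eps)$. The statement then follows from Lemma~\ref{le:ho}, since $(\hat\sA,\hat\sB)$ is a polynomial function of the triple and is invariant under similarity.
\end{proof}

\begin{proof}[Proof of Statement 2]
By Statement 1, the filters in $\Phi$ and $\hat\Phi$ converge in $\|\cdot\|_\gamma$ and $\hat\Sigma\to\Sigma_0$, in probability. By Lemma~\ref{le:cov}, both $Q_N^{-1}$ and $N^{-1}\sum_k\hat\Phi\hat\Sigma^{-1}\Phi^\top$ tend to $\Omega^{-1}$. Next,
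\[
\sG_N=\frac{\sB_N(2\hat\sA-\sA_N)}{\hat\sA^2}+\sG_N\frac{(\hat\sA-\sA_N)^2}{\hat\sA^2}.
\]
The first term lies in $\cL(\hat\sA^2)$, and the second has norm $O_p(1/N)$. Therefore $y=\Phi^\top g_N+v+\sF u$ with $\|\sF\|_\gamma=O_p(1/N)$. Inserting this in \eqref{eq:first} and bounding the contribution of $\sF u$ by the Cauchy--Schwarz inequality gives
\[
\sqrt N(\hat g-g_N)=(\Omega+o_p(1))\Big(\frac1{\sqrt N}\sum_{k=1}^N\hat\Phi\hat\Sigma^{-1}v+O_p(\eps)\Big).
\]
By Lemma~\ref{le:cov}, replacing $\hat\Phi\hat\Sigma^{-1}$ with $\Phi_\infty\Sigma_0^{-1}$ changes the normalized sum by $o_p(1)$, and $\xi_N=O_p(1)$. For white Gaussian noise, $\xi_N$ is Gaussian with mean zero and covariance tending to $\Omega$.
\end{proof}

\section{Estimation of structured additive models}\label{sec:struct}

The second stage is a weighted projection, as in \cite{ipem,source}, but it is carried out on Markov vectors. We let $\hat\rho$ be any parameter in the class such that
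\begin{equation}\label{eq:second}
\|\hat g-g(\hat\rho)\|_{Q_N^{-1}}\le\inf_\rho\|\hat g-g(\rho)\|_{Q_N^{-1}}+1/N .
\end{equation}
Let $\cX$ be the set of Markov vectors of the class. For a subspace $\cT$, let $\Pi_\cT$ be the $\Omega^{-1}$-orthogonal projector onto it. Replacing $\Omega$ by a matrix converging to it changes $\Pi_\cT$ by $o(1)$, uniformly in $\cT$.

We call possibly random sets $\cX_N\ni0$ \emph{flat along subspaces $\cT_N$ at scale $s_N$} if, for every $b>0$,
\[
\sup_{x\in\cX_N,\ \|x\|\le bs_N}\operatorname{dist}(x,\cT_N)+\sup_{t\in\cT_N,\ \|t\|\le bs_N}\operatorname{dist}(t,\cX_N)=o_p(s_N).
\]
Projection onto flat sets is asymptotically linear (Lemma~\ref{le:proj}). This idea goes back to Chernoff \cite{chernoff}, and curvature plays a similar role under weak identification in \cite{andrews}.

\subsection{General structures}

\begin{theorem}[Structured additive models]\label{th:general}
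Let Assumptions~\ref{as:1} to~\ref{as:4} hold.
\begin{enumerate}
\item $\|g(\hat\rho)-g_N\|+\|\sG(\hat\rho)-\sG_N\|_\gamma=O_p(\eps)$.
\item Suppose also that $v$ is white and Gaussian and that $\rho_N\equiv\rho^*$ is an interior point with $\cI(\rho^*)\succ0$. Suppose that $\rho^*$ is identifiable: once the submodels are ordered to match those of $\rho^*$, convergence of $(\sA,\sB)(\rho)$ to $(\sA,\sB)(\rho^*)$ implies $\rho\to\rho^*$. Then, with this ordering,
\[
\sqrt N(\hat\rho-\rho^*)\to\mathcal N(0,\cI(\rho^*)^{-1})\quad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Comparing $\hat\rho$ with $\rho_N$ in \eqref{eq:second} gives $g(\hat\rho)-g_N=O_p(\eps)$. For any model in the class, $\sA\sB_N-\sA_N\sB=\sA\sA_N(\sG_N-\sG)$ is a polynomial of degree at most $2n$, and the stable polynomial $\sA$ is bounded. The norm of this expression is thus at most $C\|g[\sG]-g_N\|$. In the coprime case, \eqref{eq:syl} now shows that $(\sA,\sB)(\hat\rho)-(\sA_N,\sB_N)=O_p(\eps)$. In the modal case the same follows from Lemma~\ref{le:ho}. This proves Statement 1.

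In the setting of Statement 2, $\hat\rho$ is therefore consistent. By \eqref{eq:IJ}, $J=J(\rho^*)$ has full column rank. Hence the image of a small ball around $\rho^*$ under $g(\cdot)-g(\rho^*)$ is flat along the range $\cT$ of $J$ at scale $\eps$. Lemma~\ref{le:proj} and \eqref{eq:xi} give $\sqrt NJ(\hat\rho-\rho^*)=\Pi_\cT\xi_N+o_p(1)$. Equivalently, $\sqrt N(\hat\rho-\rho^*)=\cI^{-1}J^\top\Omega^{-1}\xi_N+o_p(1)$, whose limiting covariance is $\cI^{-1}$.
\end{proof}

Statement 2 is the optimally weighted conclusion of \cite[Theorem~3]{source}. It holds here for every system that meets the assumptions, with no exceptional set. The perturbation inequality of \cite[Theorem~1]{source} and the hypotheses on the iterates are not needed.

\subsection{Modal models with colliding poles}

For the modal class, the nonconvex problem \eqref{eq:second} can be avoided. Given a Markov vector $x$, define a modal parameter $\cP(x)$ as follows.
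\begin{enumerate}[label=(\roman*)]
\item Compute the triple \eqref{eq:ho}. Write the $K$ eigenvalues of $\hat F$ in the upper half plane as $e^{\lambda_ih}$. This determines the $a_i$.
\item Multiply the corresponding eigenvectors by $\hat F_y$. Divide each resulting vector by an entry of largest modulus, and let $\phi_i$ be the real part.
\item With these $a_i$ and $\phi_i$ fixed, choose the $\psi_i$ to minimize $\|x-g(\rho)\|$. This is a linear least-squares problem.
\end{enumerate}
The joint refit in (iii) lets the errors in the left and right shapes of close modes cancel. The \emph{closed-form estimator} is
\begin{equation}\label{eq:closed}
\rho^0=\cP(\hat g),\qquad x^1=g(\rho^0)+\Pi^0(\hat g-g(\rho^0)),\qquad\hat\rho^{\,\mathrm c}=\cP(x^1),
\end{equation}
where $\Pi^0$ is the $Q_N^{-1}$-orthogonal projector onto the range of $J(\rho^0)$.

Residues of close modes are estimated less accurately than poles, so we state the result for the scaled vector
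\[
\kappa_N(\rho)=\big(g(\rho);\ a_1,\dots,a_K;\ \delta_{1,N}\operatorname{vec}B_1,\dots,\delta_{K,N}\operatorname{vec}B_K\big).
\]
If $\kappa_N'$ is its Jacobian at $\rho_N$, the covariance bound for $\kappa_N$ is
\[
\mathcal K_N=\kappa_N'\,\cI(\rho_N)^\dagger\,\kappa_N'^\top .
\]
The pseudoinverse accounts for the free scaling between $\phi_i$ and $\psi_i$. Estimated modes are labeled so as to minimize the largest error in the $a_i$. By the \emph{modal distance} between two models we mean $\max_i(|a_i-a_i'|+\|B_i-B_i'\|)$, minimized over labelings.

\begin{theorem}[Efficiency down to the resolution limit]\label{th:modal}
Let Assumptions~\ref{as:1} to~\ref{as:3} and~\ref{as:4}(b) hold, in open or closed loop.
\begin{enumerate}
\item For any gaps $\delta_N\ge0$, $\ \|\sG(\hat\rho)-\sG_N\|_\gamma+\max_i|\hat a_i-a_{i,N}|=O_p(N^{-1/2})$.
\item If $N\delta_N^2\to\infty$, there are bounded deterministic matrices $\Lambda_N$ with $\Lambda_N\Omega\Lambda_N^\top=\mathcal K_N+o(1)$ such that
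\begin{equation}\label{eq:main}
\sqrt N\big(\kappa_N(\hat\rho)-\kappa_N(\rho_N)\big)=\Lambda_N\xi_N+o_p(1).
\end{equation}
Under white Gaussian noise, the left side is thus asymptotically $\mathcal N(0,\mathcal K_N)$.
\item If $N\delta_N^2\to\infty$, Statements 1 and 2 also hold for the closed-form estimator $\hat\rho^{\,\mathrm c}$.
\item Let $K\ge2$ and let $v$ be white and Gaussian. There is $c>0$ with the following property. For large $N$ and $0<t\le c\min\{1,(\sqrt N\delta_N)^{-1}\}$, there is a modal parameter $\rho_N'=\rho_N+O(t)$ with the same poles such that every estimator errs by at least $ct$ in modal distance, with probability at least $1/4$, under $\rho_N$ or under $\rho_N'$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Statements 1 and 2]
Statement 1 follows from Theorem~\ref{th:general} and Lemma~\ref{le:geo}(i).

Let $J_N=J(\rho_N)$, with range $\cT_N$. By Lemma~\ref{le:geo}(ii) and (iii), the two suprema in the definition of flatness for $\cX-g_N$ at scale $\eps$ are $O(\eps^2/\delta_N)$. This is $o(\eps)$ when $N\delta_N^2\to\infty$. Lemma~\ref{le:proj} then gives
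\begin{equation}\label{eq:glin}
g(\hat\rho)-g_N=\eps\,\Pi_{\cT_N}\xi_N+o_p(\eps).
\end{equation}
Put $\Omega_N=\Omega(\rho_N)$ and $\Lambda_N=\kappa_N'\cI(\rho_N)^\dagger J_N^\top\Omega_N^{-1}$. By \eqref{eq:IJ}, $J_N\cI(\rho_N)^\dagger J_N^\top\Omega_N^{-1}$ is the $\Omega_N^{-1}$-orthogonal projector onto $\cT_N$, and $\Lambda_N\Omega_N\Lambda_N^\top=\mathcal K_N$. Lemma~\ref{le:geo}(ii) says that $\|\kappa_N'\dot\rho\|\le C\|J_N\dot\rho\|$ for every direction $\dot\rho$. Hence $\Lambda_N$ is bounded and $\Lambda_NJ_N=\kappa_N'$. With Lemma~\ref{le:geo}(iii) we obtain
\begin{equation}\label{eq:klin}
\kappa_N(\rho)-\kappa_N(\rho_N)=\Lambda_N(g(\rho)-g_N)+O\big(\|g(\rho)-g_N\|^2/\delta_N\big)
\end{equation}
for every modal $\rho$ with $\|g(\rho)-g_N\|\le c\delta_N$. Since $\Omega_N\to\Omega$, we have $\Lambda_N\Pi_{\cT_N}=\Lambda_N+o(1)$. Equations \eqref{eq:glin} and \eqref{eq:klin} now give \eqref{eq:main}.
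\end{proof}

\begin{proof}[Proof of Statement 3]
Lemma~\ref{le:ret} at $\rho_N$ gives $g(\rho^0)-g_N=O_p(\eps)$. By \eqref{eq:klin}, both $\rho^0$ and $\hat\rho$ have pole errors $O_p(\eps)$ and residue errors $O_p(\eps/\delta_N)$. After relabeling and rescaling the mode shapes, both therefore converge to $\rho_\infty$ and have gap at least $\delta_N/2$, with probability tending to one.

Lemma~\ref{le:geo} can thus be applied at $\rho^0$. It shows that $\cX-g(\rho^0)$ is flat along the range of $J(\rho^0)$ at scale $\eps$. Lemma~\ref{le:proj} gives $g(\hat\rho)=x^1+o_p(\eps)$, and Lemma~\ref{le:ret} at $\hat\rho$ gives $g(\hat\rho^{\,\mathrm c})=g(\hat\rho)+o_p(\eps)$. So $\hat\rho^{\,\mathrm c}$ satisfies \eqref{eq:glin}, which is all that the proofs of the two statements require.
\end{proof}

\begin{proof}[Proof of Statement 4]
Let $i\ne j$ be a closest pair of modes of $\rho_N$. Obtain $\rho_N'$ by replacing $\phi_i$ with $\phi_i+t\phi_j$ and $\psi_j$ with $\psi_j-t\psi_i$. Then
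\[
G(\rho_N')-G(\rho_N)=t\,\phi_j\psi_i^\top(1/A_i-1/A_j),
\]
so the sampled systems differ by $O(t\delta_N)$ in $\|\cdot\|_\gamma$. The plant is strictly proper, so given the past, $y(k)$ is Gaussian with mean $\sG u(k)$ and covariance $\Sigma_0$. The Kullback--Leibler divergence between the two laws is therefore
\[
\frac12\sum_{k=1}^N\mathbb E\big\|(\sG(\rho_N')-\sG_N)u(k)\big\|_{\Sigma_0^{-1}}^2\le CNt^2\delta_N^2\le\frac12
\]
for small $c$. By Pinsker's inequality their total variation distance is at most $1/2$. Every test between them thus errs with probability at least $1/4$ under one of the two \cite[Chapter~2]{tsybakov}.

The pairs $(a_l,B_l)$ are distinct at $\rho_\infty$. For small $c$ the modal distance between $\rho_N$ and $\rho_N'$ is hence attained by the identity labeling, and equals $t\|\phi_j\|\|\psi_i\|\ge2ct$. Applying the testing bound to the rule that picks the model nearest to the estimate finishes the proof.
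\end{proof}

\begin{remark}
If $N\delta_N^2$ is bounded along a subsequence, $t$ can be kept constant in Statement 4. Along a further subsequence $\rho_N'$ then also satisfies the assumptions, because its mode shapes arise from elementary operations within one cluster. Thus no estimator has consistent residues along all admissible sequences with these gaps. In particular, the condition $N\delta_N^2\to\infty$ is the exact threshold for recovering the modes.
\end{remark}

\begin{remark}
Every sequence in a compact set has a convergent subsequence. Statements 1 to 3 therefore hold uniformly over any compact set of parameters that satisfy the assumptions. For Statements 2 and 3 the set is restricted to $N\delta^2\ge b_N$, where $b_N\to\infty$ arbitrarily slowly.
\end{remark}

\section{Comparison with the additive first stage}\label{sec:comp}

We now show that the change of intermediate model is needed, by computing the error of the procedure in \cite{source} on a family of colliding systems.

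\subsection{Settings}

Consider open-loop data with white Gaussian noise and $K\ge2$ modes. The $\phi_i$ are fixed and linearly independent, as are the $\psi_i$, and $B_i^*=\phi_i\psi_i^\top$. The denominators are given by
\begin{equation}\label{eq:family}
a_{i,N}=(a_1^\circ,\ a_2^\circ+\delta x_i),\qquad\min_{i\ne j}|x_i-x_j|=1,\qquad\delta=\delta_N\to0,
\end{equation}
with fixed real $x_i$. A common value of $a_{i,1}$ corresponds to stiffness-proportional damping.

To separate statistical error from failures of the iteration, we localize both stages of \cite{source} around the true system. For a small fixed $\alpha>0$, let $\cB_N$ be the set of additive models with second-order denominators and arbitrary constant numerators such that
\[
\|B_i-B_i^*\|\le\alpha,\qquad|a_i-a_{i,N}|\le\alpha\delta .
\]
Let $\bar\beta$ minimize $\log\det\Sigma(\beta)$ over $\cB_N$, where $\Sigma(\beta)$ is the sample covariance of the output error. An interior minimizer solves the correlation equations that define the first stage of \cite{source}. Let $\check\rho$ minimize $\|\bar\beta-f(\rho)\|_{\bar\cI}$ over the modal models in $\cB_N$. Here $\bar\cI$ is the sample information matrix for $\beta$, evaluated at $\bar\beta$ and $\Sigma(\bar\beta)$, which is the optimal weighting of \cite[Theorem~3]{source}. We make no claim about other solutions of the correlation equations.

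\subsection{The efficiency threshold}

\begin{theorem}[Additive first stage]\label{th:old}
In the above setting, let Assumptions~\ref{as:1} to~\ref{as:3} and~\ref{as:4}(b) hold, let $\alpha$ be small enough, and let $N\delta^{2K}\to\infty$. Then $\bar\beta$ is interior with probability tending to one, and for each $i$,
\begin{equation}\label{eq:old}
\check a_{i,2}-\hat a_{i,2}=-\frac{\varpi_N(x_i)\varpi_N'(x_i)+o_p(1)}{N\delta^{2K-1}}+o_p(N^{-1/2}).
\end{equation}
Here $\varpi_N$ is a random polynomial of degree less than $K$ whose coefficients converge in distribution to a nondegenerate Gaussian vector. The estimator $\check\rho$ has the efficient expansion \eqref{eq:main} if and only if $N\delta^{4K-2}\to\infty$. If $N\delta^{4K-2}\to0$, then $\sqrt N|\check a_i-a_{i,N}|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Put $\eta=\eps/\delta^K$, so that $\eta\to0$, and $\tau=\eps+\delta\eta^2$, so that $\tau=o(\delta)$.

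\emph{Step 1: the unconstrained class.} Let $H(a)=1/(1+a_1p+a_2p^2)$. Its Taylor coefficients in $a_2$ at $a^\circ$ are $H_j=(-p^2)^jH(a^\circ)^{j+1}$, and its derivative in $a_1$ is $H_*=-pH(a^\circ)^2$. The functions $H_0,\dots,H_K,H_*$ are linearly independent over $\mathbb R$. This follows by comparing pole orders at a nonreal pole $\lambda$, since $\lambda$ and $\lambda^2$ are independent over $\mathbb R$. Their ZOH equivalents have denominators dividing $\sA_\infty^2$, so their Markov vectors are independent too.

Write $\beta\in\cB_N$ as $B_i=B_i^*+\Delta B_i$ and $a_i=a_{i,N}+(e_i,\delta\Delta x_i)$. Let $\sigma=\max_i(\|\Delta B_i\|+|\Delta x_i|)$. For a polynomial $\pi$ define
\begin{equation}\label{eq:mom}
m(\pi)=\sum_i\big[B_i\pi(x_i+\Delta x_i)-B_i^*\pi(x_i)\big]=\sum_i\big[\Delta B_i\pi(x_i)+B_i^*\pi'(x_i)\Delta x_i\big]+O(\sigma^2),
\end{equation}
and put $m_j=m(x^j)$. Taylor's formula, whose remainder is smooth in $(B_i,\Delta x_i)$, gives
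\begin{equation}\label{eq:tay}
g(\beta)-g_N=g\Big[\sum_{j=0}^K\delta^jm_jH_j+\sum_ie_iB_iH_*\Big]+O(\delta\|e\|+\delta^{K+1}\sigma).
\end{equation}
The linear part of $(\Delta B,\Delta x)\mapsto(m_0,\dots,m_K)$ is injective. Indeed, the $B_i^*$ are linearly independent, so the choice $\pi_0=\prod_i(x-x_i)$ determines $\Delta x$, and Lagrange polynomials then determine $\Delta B$. For small $\alpha$ we thus have $\sigma\le C\sum_{j\le K}\|m_j\|$, and the $B_i$ are uniformly independent. The remainder in \eqref{eq:tay} can be absorbed for small $\delta$, which yields
\begin{equation}\label{eq:low}
\sum_{j=0}^K\delta^j\|m_j\|+\|e\|+\delta^K\sigma\le C\|g(\beta)-g_N\| .
\end{equation}

Suppose $g(\beta)-g_N=O(\eps)$. Then $\sigma=O(\eta)$, $e=O(\eps)$ and $m_j=O(\delta\eta)$ for $j<K$. Since $x^K-\pi_0$ has degree less than $K$, \eqref{eq:mom} gives $m_K=\eta\sum_iB_i^*\pi_0'(x_i)\zeta_i+o(\eta)$, where $\zeta_i=\Delta x_i/\eta$. With $X_j=\delta^jm_j/\eps$ and $e_i'=e_i/\eps$, we find
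\begin{equation}\label{eq:U}
\frac{g(\beta)-g_N}{\eps}=g\Big[\sum_{j<K}X_jH_j+\sum_iB_i^*\big(\pi_0'(x_i)\zeta_iH_K+e_i'H_*\big)\Big]+o(1).
\end{equation}
The leading term is an injective linear function of $(X,\zeta,e')$. Let $\cU$ be its range. Conversely, any bounded $(X,\zeta,e')$ is realized in $\cB_N$ for large $N$: set $\Delta x=\eta\zeta$ and $e=\eps e'$, and solve the Vandermonde system $m_j=\eps X_j/\delta^j$, $j<K$, for the $B_i$. This gives $\sigma=O(\eta)$, so \eqref{eq:U} holds again. Hence $g(\cB_N)-g_N$ is flat along $\cU$ at scale $\eps$.

\emph{Step 2: the first stage.} Let $d=g(\beta)-g_N$, which is bounded on $\cB_N$. The output error equals $v-w$ with $w=\Phi_{\sA(\beta)\sA_N}[u]^\top d$, and $\sA(\beta)\sA_N\to\sA_\infty^2$ uniformly on $\cB_N$. By Lemma~\ref{le:cov}, uniformly on $\cB_N$,
\[
\Sigma(\beta)=\ip vv+\ip ww+O_p(\eps\|d\|),\qquad\operatorname{tr}\ip ww\asymp\|d\|^2 .
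\]
Thus $\ell(\beta)=\log\det\Sigma(\beta)-\log\det\ip vv$ is at least $c\|d\|^2-O_p(\eps)\|d\|$. Since $\ell(\bar\beta)\le0$, we get $g(\bar\beta)-g_N=O_p(\eps)$, and \eqref{eq:low} shows that $\bar\beta$ is interior with probability tending to one. Expanding the logarithm gives, uniformly for bounded $d/\eps$,
\[
N\ell(\beta)=\|\xi_N-d/\eps\|_{\Omega^{-1}}^2-\|\xi_N\|_{\Omega^{-1}}^2+o_p(1).
\]
By Lemma~\ref{le:proj}, $g(\bar\beta)-g_N=\eps\Pi_\cU\xi_N+o_p(\eps)$. From now on $\Delta B_i$ and $\zeta_i$ refer to $\bar\beta$. By \eqref{eq:U}, $\zeta$ has a nondegenerate Gaussian limit. Let $\varpi_N$ be the interpolating polynomial with $\varpi_N(x_i)=\zeta_i$. As $m(\varpi_N)=O_p(\delta\eta)$, equation \eqref{eq:mom} gives
\begin{equation}\label{eq:cross}
\sum_i\zeta_i\Delta B_i=-\eta\sum_i\varpi_N(x_i)\varpi_N'(x_i)B_i^*+o_p(\eta).
\end{equation}

\emph{Step 3: the second stage.} Let $\bar J$ be the Jacobian of $g(\beta)$ at $\bar\beta$. As in \eqref{eq:IJ}, $\bar\cI=\bar J^\top\bar Q^{-1}\bar J$, where $\bar Q\to\Omega$ in probability. The criterion is therefore $\|Y_N-b(\rho)\|_{\bar Q^{-1}}$, with
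\[
Y_N=\bar J(\bar\beta-\beta_N),\qquad b(\rho)=\bar J(f(\rho)-\beta_N).
\]
For a modal model in $\cB_N$, let $s=\|g(\rho)-g_N\|$. Then $|a_i-a_{i,N}|+\delta\|B_i-B_i^*\|\le Cs$, with $C$ independent of $\alpha\le1/4$. This follows from Lemma~\ref{le:geo} if $s\le c\delta$, and from the definition of $\cB_N$ otherwise. The difference $g(\rho)-g_N-b(\rho)$ is the Markov vector of
\[
\sum_i\Big[(B_i-B_i^*)\big(H(a_i)-H(\bar a_i)\big)+B_i^*\big(H(a_i)-H(a_{i,N})\big)-\bar B_i\nabla H(\bar a_i)\cdot(a_i-a_{i,N})\Big],
\]
where $(\bar B_i,\bar a_i)$ are the components of $\bar\beta$. Since $\bar a_i-a_{i,N}=O_p(\delta\eta)$ and $\bar B_i-B_i^*=O_p(\eta)$, we have uniformly in $\rho$
\[
\|g(\rho)-g_N-b(\rho)\|\le Cs\big(\min\{\alpha,s/\delta\}+o_p(1)\big).
\]
For small $\alpha$ this gives $\|b(\rho)\|\asymp s$, and the difference is $o_p(\tau)$ when $s=O(\tau)$. By Lemma~\ref{le:geo}, $\cX-g_N$ is flat along $\cT_N$ at scale $\tau$, and modal models with $s=O(\tau)$ lie in $\cB_N$ after relabeling. Hence the set of all $b(\rho)$ is flat along $\cT_N$ at scale $\tau$. Lemma~\ref{le:proj} yields $g(\check\rho)-g_N=\Pi_{\cT_N}Y_N+o_p(\tau)$.

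It remains to compute $Y_N$. Expanding $g(\beta_N)$ around $\bar\beta$, with $\Delta a_i=\bar a_i-a_{i,N}$,
\begin{align*}
Y_N&=g(\bar\beta)-g_N+g\Big[\sum_i\Delta B_i\,\nabla H(\bar a_i)\cdot\Delta a_i\Big]+O_p(\delta^2\eta^2)\\
&=\eps\Pi_\cU\xi_N+\delta\eta\,g\Big[\sum_i\zeta_i\Delta B_iH_1\Big]+o_p(\tau).
\end{align*}
The two flatness properties at scale $\eps$ show that every unit vector of $\cT_N$ is within $o(1)$ of $\cU$. Hence $\Pi_{\cT_N}\Pi_\cU=\Pi_{\cT_N}+o(1)$. Also, $g[B_i^*H_1]$ is within $O(\delta)$ of $\partial g(\rho_N)/\partial a_{i,2}\in\cT_N$. Using \eqref{eq:cross} and \eqref{eq:glin}, we conclude that
\[
g(\check\rho)-g(\hat\rho)=-\delta\eta^2\sum_i\varpi_N(x_i)\varpi_N'(x_i)\frac{\partial g(\rho_N)}{\partial a_{i,2}}+o_p(\tau).
\]
Now \eqref{eq:klin} and $\Lambda_NJ_N=\kappa_N'$ give \eqref{eq:old}, because $\delta\eta^2=N^{-1}\delta^{1-2K}$.

Finally, $\delta\eta^2/\eps=(N\delta^{4K-2})^{-1/2}$. If this ratio tends to zero, $\check\rho$ satisfies \eqref{eq:glin} and hence \eqref{eq:main}. For the converse and the last claim, note that $\varpi_N(x_i)\varpi_N'(x_i)$ is a product of two nonzero linear forms in $\zeta$, since $K\ge2$. Its limit distribution therefore has no mass at zero.
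\end{proof}

As an example, take $K=2$ and $\delta=N^{-1/5}$. The pole errors of $\check\rho$ are then of order $N^{-2/5}$. Those of the closed-form estimator \eqref{eq:closed} are of order $N^{-1/2}$ and attain the Cram\'er--Rao bound.

\section{Conclusions}\label{sec:concl}

Using Markov parameters as the intermediate model gives a two-stage estimator that keeps the asymptotic covariance of \cite{source} without genericity or convergence assumptions. For minimal underdamped modal systems in white Gaussian noise, it attains the covariance bound in closed form whenever $N\delta^2\to\infty$, which is the threshold for recovering the residues at all. On the family \eqref{eq:family}, the localized additive first stage raises the exponent from $2$ to $4K-2$.

The results are asymptotic and hold in probability; finite-sample performance has not been tested here. As in \cite{source}, the closed-loop benchmark is the instrumental variable bound rather than the full Cram\'er--Rao bound. Clusters with linearly dependent mode shapes, which include all collisions in single-input experiments, are not covered.

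\appendix
\section{Technical lemmas}

\begin{lemma}\label{le:cov}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a random sequence $\Xi_N=O_p(\eps)$ such that, simultaneously for all causal filters $\sF,\sH$ of finite norm,
\[
\|\ip{\sF r}{\sH r}\|\le C\|\sF\|_\gamma\|\sH\|_\gamma,\qquad\|\ip{\sF v}{\sH r}\|\le\Xi_N\|\sF\|_\gamma\|\sH\|_\gamma .
\]
For fixed $\sF,\sH$, the sequence $\ip{\sF r}{\sH r}$ converges. The same limit is reached in probability if $\sF,\sH$ are replaced by random filters that converge to them in probability.
\end{lemma}

\begin{proof}
A delay does not increase the energy of a signal on $\{1,\dots,N\}$. The first bound thus follows from the Cauchy--Schwarz inequality. Convergence holds for finite impulse responses by Assumption~\ref{as:1}, and the first bound extends it to the remaining cases. Since the spectral density of $v$ is bounded, $\mathbb E\|\ip{q^{-i}v}{q^{-j}r}\|^2\le C/N$ uniformly in $i,j\ge0$. Hence $\Xi_N=\sum_{i,j\ge0}\gamma^{i+j}\|\ip{q^{-i}v}{q^{-j}r}\|$ has mean $O(\eps)$, and it satisfies the second bound.
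\end{proof}

The next lemma is a standard perturbation property of the Ho--Kalman algorithm; see \cite{oymak} for quantitative versions.

\begin{lemma}\label{le:ho}
Let $(F,F_u,F_y)$ be a possibly complex triple in a small neighborhood of a fixed minimal triple of order $n$, with real Markov vector $g$. If $s=\|x-g\|\le c$, the Ho--Kalman triple of $x$ is similar to a triple within $Cs$ of $(F,F_u,F_y)$. If $x$ is itself the Markov vector of a triple of order $n$, the Ho--Kalman triple is also similar to that triple.
\end{lemma}

\begin{proof}
Let $\mathcal O$ and $\mathcal R$ be the observability and reachability matrices. Then $\cH_0=\mathcal{OR}+O(s)$ and $\cH_1=\mathcal OF\mathcal R+O(s)$. The least singular value of $U^\top\cH_0V$ is the $n$th singular value of $\cH_0$, which is bounded below. Hence the bounded square matrices $U^\top\mathcal O$ and $T=\mathcal RV$ have bounded inverses. Substitution in \eqref{eq:ho} gives $(T^{-1}FT,\,T^{-1}F_u,\,F_yT)+O(s)$. For a triple that generates $x$, the same substitution has no remainder.
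\end{proof}

\begin{lemma}\label{le:proj}
Let $\cX_N$ be flat along $\cT_N$ at scale $s_N$, let $Y_N=O_p(s_N)$, and let $Q_N\to\Omega$ in probability. If $x_N\in\cX_N$ minimizes $\|Y_N-x\|_{Q_N^{-1}}$ over $\cX_N$ up to $o_p(s_N)$, then $x_N=\Pi_{\cT_N}Y_N+o_p(s_N)$.
\end{lemma}

\begin{proof}
Since $0\in\cX_N$, we have $x_N=O_p(s_N)$. By flatness there are $t_N\in\cT_N$ within $o_p(s_N)$ of $x_N$, and $x_N'\in\cX_N$ within $o_p(s_N)$ of $\Pi_{\cT_N}Y_N$. Replacing $Q_N$ by $\Omega$ changes distances of order $s_N$ by $o_p(s_N)$. Comparing $x_N$ with $x_N'$ therefore gives
\[
\|Y_N-t_N\|_{\Omega^{-1}}\le\|Y_N-\Pi_{\cT_N}Y_N\|_{\Omega^{-1}}+o_p(s_N).
\]
By Pythagoras' theorem, $\|t_N-\Pi_{\cT_N}Y_N\|_{\Omega^{-1}}^2=o_p(s_N^2)$.
\end{proof}

The following lemma is the core of Theorem~\ref{th:modal}. It shows that the modal class has curvature $O(1/\delta)$, whatever the sizes and shapes of the clusters. For a direction $\dot\rho$, we write $\dot a_i$ and $\dot B_i$ for the induced derivatives of $a_i$ and $B_i$.

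\begin{lemma}\label{le:geo}
Under Assumption~\ref{as:4}(b), there are $c,C>0$ and a neighborhood of $\rho_\infty$ with the following properties. Let $\rho$ lie in this neighborhood, with gaps $\delta_i,\delta$ and $J=J(\rho)$. Let $\rho'$ be any modal parameter, and put $s=\|g(\rho')-g(\rho)\|$.
\begin{enumerate}[label=(\roman*)]
\item If $s\le c$, then $\max_i|a_i'-a_i|\le Cs$ after relabeling $\rho'$.
\item If $\delta>0$, every direction satisfies $|\dot a_i|+\delta_i\|\dot B_i\|\le C\|J\dot\rho\|$. If also $\|J\dot\rho\|\le c\delta$, then $\operatorname{dist}(g(\rho)+J\dot\rho,\cX)\le C\|J\dot\rho\|^2/\delta$.
\item If $\delta>0$ and $s\le c\delta$, there is a direction $\dot\rho$ such that, with the labeling in (i) and for every $i$,
\[
\|g(\rho')-g(\rho)-J\dot\rho\|+|a_i'-a_i-\dot a_i|+\delta_i\|B_i'-B_i-\dot B_i\|\le Cs^2/\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates that are regular at the collision.} For $\theta=(L,R,D,M)$ with real $K\times K$ matrices $D,M$ and $M$ invertible, let
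\[
\Gamma(\theta)=g\big[L(I+Dp+Mp^2)^{-1}R^\top\big],\qquad W=D+\mathrm iM .
\]
The map $\Gamma$ is smooth. For real invertible $T$, it is invariant under
\begin{equation}\label{eq:sim}
(L,R^\top,W)\mapsto(LT^{-1},TR^\top,TWT^{-1}).
\end{equation}
The parameter $\rho$ corresponds to the point $\theta$ with $L=[\phi_1,\dots,\phi_K]$, $R=[\psi_1,\dots,\psi_K]$ and $W=\operatorname{diag}(a_i)$. We use a superscript $(l)$ for the columns, or the diagonal block, belonging to cluster $l$. Let $\cV$ be the space of increments $\Delta=(\Delta L,\Delta R,\Delta D,\Delta M)$ in which $\Delta D,\Delta M$ are block diagonal and $L_\infty^{(l)\top}\Delta L^{(l)}=0$ for every $l$.

We claim that $\Gamma'(\theta_\infty)$ is injective on $\cV$. The derivative of the transfer function in the direction $\Delta$ is
\[
\sum_l\left[\frac{\Delta L^{(l)}R_\infty^{(l)\top}+L_\infty^{(l)}\Delta R^{(l)\top}}{A^{(l)}(p)}-\frac{L_\infty^{(l)}(\Delta D^{(l)}p+\Delta M^{(l)}p^2)R_\infty^{(l)\top}}{A^{(l)}(p)^2}\right],
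\]
where $A^{(l)}$ is the common denominator of cluster $l$. Its ZOH equivalent lies in $\cL(\sA_\infty^2)$, so this function vanishes if $\Gamma'(\theta_\infty)\Delta=0$. The matrices $L_\infty^{(l)},R_\infty^{(l)}$ have full column rank. The double pole at a root $\lambda$ of $A^{(l)}$ therefore gives $\Delta D^{(l)}+\lambda\Delta M^{(l)}=0$, and both matrices vanish because $\lambda$ is not real. The first numerator must then vanish too. Multiplying it by $L_\infty^{(l)\top}$ gives $\Delta R^{(l)}=0$, and then $\Delta L^{(l)}=0$. This proves the claim. For $\theta$ near $\theta_\infty$ and small $\Delta\in\cV$, it follows that
\begin{equation}\label{eq:chart}
\|\Gamma'(\theta)\Delta\|\asymp\|\Delta\|,\qquad\Gamma(\theta+\Delta)=\Gamma(\theta)+\Gamma'(\theta)\Delta+O(\|\Delta\|^2).
\end{equation}

\emph{Step 2: these coordinates cover all nearby modal models.} Consider any sequence along which $\rho\to\rho_\infty$ and $s\to0$. By Lemma~\ref{le:ho}, the modal triple of $\rho'$ is similar to a triple converging to that of $\rho_\infty$. The continuous-time realization is recovered continuously through the principal matrix logarithm. Hence $a_i'\to a_{i,\infty}$ after relabeling, and $G(\rho')\to G_\infty$ locally uniformly away from the poles. By Cauchy's formula, the partial sum of $G(\rho')$ over each cluster converges in the same sense.

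Fix a cluster and omit its superscript. The first three Taylor coefficients of the partial sum at $p=0$ are
\[
L'R'^\top,\qquad-L'D'R'^\top,\qquad L'(D'^2-M')R'^\top,
\]
and they converge to their values at $\theta_\infty$. The matrix $T=(L_\infty^\top L)^{-1}L_\infty^\top L'$ satisfies $TR'^\top\to R_\infty^\top$, so it is eventually invertible. Apply \eqref{eq:sim} with this $T$. In the new representation $L_\infty^\top(L'-L)=0$ and $R'\to R_\infty$. The three coefficients then give, in turn, $L'\to L_\infty$, $D'\to D_\infty$ and $M'\to M_\infty$.

Consequently, if the neighborhood and $c$ are small and $s\le c$, then $\rho'$ is equivalent under \eqref{eq:sim} to $\theta+\Delta$ with a small $\Delta\in\cV$. By \eqref{eq:chart}, $\|\Delta\|\le Cs$. The $a_i'$ are the eigenvalues of $W+\Delta W$, and $W$ is diagonal. Gershgorin's theorem, with its count of eigenvalues in each connected union of discs, proves (i).

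\emph{Step 3: the tangent space.} Let $\delta>0$, and define
\[
\cV_\rho=\{\Delta\in\cV:\ \Delta W_{ij}\in\mathbb R\,(a_j-a_i)\text{ for all }i\ne j\}.
\]
A direction $\dot\rho=(\dot L,\dot R,\dot W)$ has diagonal $\dot W$. For a real block diagonal matrix $X$, put
\begin{equation}\label{eq:gauge}
\Delta L=\dot L-LX,\qquad\Delta R^\top=\dot R^\top+XR^\top,\qquad\Delta W=\dot W+[X,W].
\end{equation}
Invariance under \eqref{eq:sim} gives $J\dot\rho=\Gamma'(\theta)\Delta$. The choice $X^{(l)}=(L_\infty^{(l)\top}L^{(l)})^{-1}L_\infty^{(l)\top}\dot L^{(l)}$ puts $\Delta$ in $\cV_\rho$. Conversely, every $\Delta\in\cV_\rho$ has the form \eqref{eq:gauge} for some $\dot\rho$ and some $X$ with zero diagonal. Let $E_i$ be the $i$th diagonal matrix unit. In either case,
\begin{equation}\label{eq:dots}
X_{ij}=\frac{\Delta W_{ij}}{a_j-a_i}\ (i\ne j),\qquad\dot a_i=\Delta W_{ii},\qquad\dot B_i=\Delta LE_iR^\top+LE_i\Delta R^\top+L[X,E_i]R^\top .
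\end{equation}
The commutator $[X,E_i]$ involves only off-diagonal entries in row and column $i$, so it is $O(\|\Delta\|/\delta_i)$. With \eqref{eq:chart}, this proves the first claim of (ii).

For the second claim, take $X$ with zero diagonal, so that $\|X\|\le C\|\Delta\|/\delta\le1$. The point with components $L+\Delta L$, $R+\Delta R$ and $e^X(W+\dot W)e^{-X}$ is equivalent to a modal model. Both $\dot W$ and $[X,W]$ are $O(\|\Delta\|)$. The expansion in iterated commutators therefore gives
\[
e^X(W+\dot W)e^{-X}=W+\Delta W+O(\|X\|\|\Delta\|).
\]
The point is thus within $C\|\Delta\|^2/\delta$ of $\theta+\Delta$, and \eqref{eq:chart} completes (ii).

\emph{Step 4: the commutation constraint.} Take $\Delta$ from Step 2. The matrices $D+\Delta D$ and $M+\Delta M$ are simultaneously diagonalizable, so they commute. The $(i,j)$ entry of this relation is
\[
\operatorname{Im}\big(\overline{(a_i-a_j)}\,\Delta W_{ij}\big)=-[\Delta D,\Delta M]_{ij}=O(s^2).
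\]
Hence $\Delta W_{ij}$ is within $Cs^2/\delta$ of the line $\mathbb R(a_j-a_i)$. So there is $\Delta^\circ\in\cV_\rho$ with $\|\Delta-\Delta^\circ\|\le Cs^2/\delta$. Let $\dot\rho$ and $X$ correspond to $\Delta^\circ$ as in Step 3. The bound on the first term in (iii) follows from \eqref{eq:chart}.

On the circle of radius $\delta_i/2$ around $a_i$, the resolvent of $W$ has norm at most $2/\delta_i$. Expanding the resolvent of $W+\Delta W$ in a Neumann series, as in \cite[Chapter~II]{kato}, shows that its spectral projector for $a_i'$ is
\[
E_i'=E_i+\sum_{j\ne i}\frac{E_j\Delta WE_i+E_i\Delta WE_j}{a_i-a_j}+O\Big(\frac{s^2}{\delta_i^2}\Big)=E_i+[X,E_i]+O\Big(\frac{s^2}{\delta\delta_i}\Big).
\]
Since $B_i'=(L+\Delta L)E_i'(R+\Delta R)^\top$, comparison with \eqref{eq:dots} bounds the third term in (iii). Finally, the $(i,i)$ entry of $(W+\Delta W)E_i'=a_i'E_i'$ gives
\[
a_i'-a_i=(\Delta WE_i')_{ii}/(E_i')_{ii}=\Delta W_{ii}+O(s^2/\delta_i),
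\]
which bounds the second term.
\end{proof}

\begin{lemma}\label{le:ret}
Under Assumption~\ref{as:4}(b), let $\rho$ lie in a small neighborhood of $\rho_\infty$ and have gap $\delta>0$. If $s=\|x-g(\rho)\|\le c\delta$, then $\cP(x)$ is a well-defined modal parameter and $\|g(\cP(x))-x\|\le Cs$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:ho}, in a suitable basis the Ho--Kalman triple is within $Cs$ of the modal triple of $\rho$. We have $|e^{\lambda_ih}-e^{\lambda_jh}|\asymp|a_i-a_j|$, and these eigenvalues stay away from the real axis. By Gershgorin's theorem the eigenvalues of $\hat F$ are simple, and step (i) returns $W'=W+O(s)$.

The eigenvector equation shows that the $i$th eigenvector can be scaled to have $i$th coordinate one. Its coordinate for mode $j\ne i$ is then $O(s/|a_i-a_j|)$, and its coordinates for the conjugate eigenvalues are $O(s)$. Its image under $\hat F_y$ is therefore
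\[
\phi_i+\sum_{j\ne i}\phi_jX_{ji}+O(s),\qquad X_{ji}\in\mathbb C,\quad|X_{ji}|\le Cs/|a_i-a_j| .
\]
This vector is within $O(s/\delta)$ of the nonzero real vector $\phi_i$. The factor $\mu$ by which step (ii) multiplies it thus has $|\mu|$ bounded above and $|\operatorname{Re}\mu|$ bounded below. Take real parts and divide by $\operatorname{Re}\mu$; this real rescaling does not affect the fit in step (iii). The matrix of left mode shapes becomes
\[
L'=L(I+Y)+O(s),\qquad Y\text{ real},\quad Y_{ii}=0,\quad|Y_{ji}|\le Cs/|a_i-a_j| .
\]
In particular, $\|Y\|\le1/2$ and $[Y,W]=O(s)$.

One candidate in step (iii) is $R'^\top=(I+Y)^{-1}R^\top$. Under \eqref{eq:sim} with $T=I+Y$, the resulting model is equivalent to
\[
\big(L+O(s),\ R^\top,\ W+[Y,W](I+Y)^{-1}+O(s)\big),
\]
which is within $O(s)$ of $\theta$. Its Markov vector is thus within $Cs$ of $x$. The least-squares solution fits at least as well.
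\end{proof}

\end{document}
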